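# A Direct Proof of the Finite Index Characterization of Even Linear Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sempere and García proved that a language is even linear exactly when it has finitely many quotients by pairs of strings of equal length. We prove this from the definitions, for arbitrary even linear grammars, by stopping a derivation at the first moment at which a given prefix and suffix have been written. No normal form, automaton or determinization is needed. The minimal deterministic grammar and the reduction of the learning problem to the regular case are then obtained as consequences.

## 1 Introduction.

A characterization by a relation of finite index gives each language of a class a canonical description, which an inference algorithm can take as its target. The model is the Myhill-Nerode Theorem for regular languages [7].

Even linear languages were defined by Amar and Putzolu [1], who gave a standard form for their grammars and characterized them by quasi-congruences (we follow the account of [1] given in [10]). Takada [11] reduced their learning to that of regular languages. Sempere and García [10, Theorem 3] proved that $L$ is even linear if and only if a natural relation $\equiv_L$ on pairs of strings has finite index.

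Most of the work in [10] goes into showing that the index is finite. The grammar is put in standard form, translated into a finite automaton over pairs of symbols, determinized and translated back. The resulting grammar induces a relation that refines $\equiv_L$. One can shorten the text by quoting the Myhill-Nerode Theorem or the characterization of [1], but this moves work into the quoted result. Nagy [8] has recently characterized the larger class 2detLIN by prefix-suffix pairs. His argument starts from a deterministic two-head automaton, so a grammar must again be converted first.

The closest idea to ours is the folklore fact that every quotient of the language of a nondeterministic automaton is a union of languages of its states. It underlies the partial derivatives of Antimirov [2] and their two-sided version by Champarnaud, Dubernard, Jeanne and Mignot [4]. This fact can replace determinization, and it gives the shortest route we know of by existing arguments. That route still needs rules that write one symbol at each end. So one must first eliminate unit rules, split long rules, and prove that both operations preserve the language.

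In this work we show that the grammar need not be changed at all. When a derivation first displays a prefix and a suffix of the same given length, what lies between them is a piece of a single rule. There are finitely many such pieces, and hence finitely many quotients. This observation replaces all the constructions above. For the converse we keep the grammar of [10] and verify it by one induction.

## 2 Basic concepts and notation.

We write $\Sigma$ for a finite alphabet, $\lambda$ for the empty string and $|x|$ for the length of $x$. For $L\subseteq\Sigma^*$ and $u,v\in\Sigma^*$, let

$$(u,v)L=\{w\in\Sigma^*\mid uwv\in L\}.$$

Thus $(\lambda,\lambda)L=L$ and $(a,b)\big((u,v)L\big)=(ua,bv)L$.

A context-free grammar $G=(N,\Sigma,P,S)$ is *even linear* if each of its finitely many rules has one of the forms

- $A\to xBy$, with $A,B\in N$, $x,y\in\Sigma^*$ and $|x|=|y|$;
- $A\to x$, with $A\in N$ and $x\in\Sigma^*$.

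Unit rules $A\to B$ and rules $A\to\lambda$ are allowed. For $\alpha\in(N\cup\Sigma)^*$ we put $L_G(\alpha)=\{w\in\Sigma^*\mid\alpha\Rightarrow^*w\}$. A language is *even linear* if it equals $L_G(S)$ for such a grammar.

Two facts can be read off the rules. First, a string derived from $S$ is either terminal or of the form $xAy$ with $x,y\in\Sigma^*$, $A\in N$ and $|x|=|y|$. Second, terminals are never rewritten, so for $u,v,w\in\Sigma^*$ we have $u\alpha v\Rightarrow^*uwv$ iff $\alpha\Rightarrow^*w$.

## 3 A direct proof of the characterization.

We begin with the relation introduced in [10].

**Definition 1.** A *context* is a pair $(u,v)$ of strings over $\Sigma$ with $|u|=|v|$. The *quotients* of $L$ are the languages $(u,v)L$, where $(u,v)$ is a context. For two contexts, $(u_1,v_1)\equiv_L(u_2,v_2)$ means that $(u_1,v_1)L=(u_2,v_2)L$.

The index of $\equiv_L$ is therefore the number of quotients of $L$.

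**Theorem 1** (Sempere and García). *A language $L\subseteq\Sigma^*$ is even linear if and only if the index of $\equiv_L$ is finite.*

*Proof*

- **Necessity.** Let $G$ be any even linear grammar for $L$. Let $F$ be the finite set consisting of $S$ and all substrings of right-hand sides of rules. We claim that, for every context $(u,v)$,

  $$(u,v)L=\bigcup\{L_G(\alpha)\mid \alpha\in F,\ S\Rightarrow^*u\alpha v\}.\tag{1}$$

  Each quotient is then determined by a subset of $F$, so there are finitely many.

  If $S\Rightarrow^*u\alpha v$ and $\alpha\Rightarrow^*w$, then $uwv\in L$. Conversely, take a derivation of $uwv\in L$, and in it the **first** string of the form $u\alpha v$ with $\alpha\in(N\cup\Sigma)^*$. There is one, since the last string has this form. Then $\alpha\Rightarrow^*w$, and it remains to see that $\alpha\in F$.

  If the chosen string is the initial one, then $\alpha=S$. Otherwise it is produced by a step

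  $$xAy\Rightarrow x\beta y=u\alpha v,\qquad A\to\beta\in P,\quad |x|=|y|.$$

  If $|x|=|y|\ge|u|=|v|$, then $x$ begins with $u$ and $y$ ends with $v$, so the earlier string $xAy$ already has the required form, a contradiction. Hence $|x|<|u|$ and $|y|<|v|$, and $\alpha$ is a substring of $\beta$.

- **Sufficiency.** Suppose that $L$ has finitely many quotients. Take them as the nonterminals of a grammar $G_L$ with start symbol $L$, and give each quotient $A$ the rules

  - $A\to aBb$, for all $a,b\in\Sigma$, where $B$ is the quotient $(a,b)A$;
  - $A\to c$, for all $c\in A$ with $|c|\le1$.

  We show by induction on $|w|$ that, for every $A$, we have $A\Rightarrow^*w$ iff $w\in A$. If $|w|\le1$, only a rule of the second kind can yield $w$, and the claim holds by definition. If $w=azb$ with $a,b\in\Sigma$, the first rule must be $A\to aBb$ with $B=(a,b)A$, so

  $$A\Rightarrow^*azb\iff B\Rightarrow^*z\iff z\in B\iff azb\in A.$$

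  Taking $A=L$, the even linear grammar $G_L$ generates $L$. ∎

This completes the proof of the characterization. The rest of the paper draws consequences from it.

The argument also bounds the index. When $(u,v)\ne(\lambda,\lambda)$, the string $\alpha$ found above is a right-hand side $\beta$ with $k\ge1$ terminals removed from each end. So the index is at most $1+2^r$, where $r=\sum_{A\to\beta\in P}\lfloor|\beta|/2\rfloor$.

The following grammar has both a long rule and a cycle of unit rules.

**Example**

Let $G$ have the rules $S\to aaSbb\mid T$ and $T\to S\mid ab$, so that $L=\{a^nb^n\mid n\text{ odd}\}$. Trimming the right-hand sides gives the strings $aSb$, $S$ and $\lambda$. Stopping the derivations as in the proof, we find

$$(a,b)L=L_G(aSb)\cup L_G(\lambda)=\{a^nb^n\mid n\text{ even}\}=E,$$
$$(aa,bb)L=L_G(S)=L.$$

The only other quotient is $\emptyset$. Leaving it out, $G_L$ becomes

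$$L\to aEb,\qquad E\to aLb\mid\lambda.$$

We now turn to the size of $G_L$.

**Definition 2.** An even linear grammar is *deterministic* if its rules have the forms $A\to aBb$ with $a,b\in\Sigma$ and $A\to c$ with $c\in\Sigma\cup\{\lambda\}$, and for each $A,a,b$ there is at most one rule $A\to aBb$. It is *complete* if there is always exactly one.

The grammar $G_L$ is deterministic and complete. So the standard form of [1] and the determinization theorem [10, Theorem 2], which were ingredients of the original proof, are consequences of this one.

For minimality, the empty quotient needs some care: it belongs to the construction in [10] but is omitted from the example there. We cover both conventions. For $L\neq\emptyset$, let $G'_L$ be $G_L$ without the nonterminal $\emptyset$, if present, and without the rules that mention it. That nonterminal derives no terminal string, so $G'_L$ still generates $L$.

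**Theorem 2** (cf. [10, Theorem 4]). *Let $L$ be even linear. Up to renaming of nonterminals:*

1. *$G_L$ is the unique complete deterministic grammar for $L$ with the fewest nonterminals.*
2. *If $L\ne\emptyset$, then $G'_L$ is the unique deterministic grammar for $L$ with the fewest nonterminals.*

*Proof*

Let $G=(N,\Sigma,P,S)$ be a deterministic grammar for $L$, complete in case 1. Let $Q$ be the set of all quotients of $L$ in case 1, and of the nonempty ones in case 2. By determinism,

$$(a,b)L_G(A)=\begin{cases}L_G(B)&\text{if }A\to aBb\in P,\\ \emptyset&\text{if there is no such rule,}\end{cases}\tag{2}$$

and the second line does not occur in case 1. Starting from $L=L_G(S)$ and applying (2) repeatedly, every member of $Q$ is $L_G(A)$ for some $A\in N$. Hence $|N|\ge|Q|$.

If $|N|=|Q|$, then $A\mapsto L_G(A)$ is a bijection from $N$ onto $Q$ that sends $S$ to $L$. In particular, no $L_G(B)$ is empty in case 2. By (2) and injectivity, $A\to aBb\in P$ iff $(a,b)L_G(A)=L_G(B)$. For $c\in\Sigma\cup\{\lambda\}$, we have $A\to c\in P$ iff $c\in L_G(A)$. So the bijection turns $G$ into $G_L$ in case 1 and into $G'_L$ in case 2. ∎

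## 4 Consequences for the learning problem.

The learning method of [10] rests on a transformation $\sigma$ that we have not needed so far. Let $\Gamma=(\Sigma\times\Sigma)\cup\Sigma$, and write pairs as $[a,b]$. The injective map $\sigma:\Sigma^*\to\Gamma^*$ is given by $\sigma(c)=c$ for $|c|\le1$ and $\sigma(azb)=[a,b]\,\sigma(z)$ for $a,b\in\Sigma$.

**Theorem 3** (cf. [10, Theorem 1]). *$L$ is even linear if and only if $\sigma(L)$ is regular.*

*Proof*

- **Necessity.** Replace each rule $A\to aBb$ of $G_L$ by $A\to[a,b]B$. Derivations of $w$ in $G_L$ correspond step by step to derivations of $\sigma(w)$ in the new grammar, which is right linear and generates $\sigma(L)$.

- **Sufficiency.** Let $M$ be a deterministic finite automaton over $\Gamma$. Take its states as nonterminals and its initial state as start symbol. Include $p\to aqb$ when $M$ moves from $p$ to $q$ on $[a,b]$. Include $p\to c$ when $c\in\Sigma\cup\{\lambda\}$ is accepted from $p$. By induction on $|w|$, as in Theorem 1, $p\Rightarrow^*w$ iff $\sigma(w)$ is accepted from $p$. If $M$ accepts $\sigma(L)$, this grammar generates $L$, because $\sigma$ is injective. ∎

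The learning scheme of [10] now applies. Given a complete presentation of $L$, that is, an enumeration of all strings labelled by membership, apply $\sigma$ to each example. Interleave as negative examples the strings of $\Gamma^*$ outside $\sigma(\Sigma^*)=(\Sigma\times\Sigma)^*(\Sigma\cup\{\lambda\})$. The result is a complete presentation of the regular language $\sigma(L)$. Any algorithm that identifies regular languages in the limit [6] from complete presentations, such as that of [9], converges on it to an automaton for $\sigma(L)$. The grammars built from its hypotheses as in Theorem 3 then converge to a grammar for $L$.

## 5 Acknowledgements

The three theorems, the grammar $G_L$ and the learning scheme are due to Sempere and García, who credit Manuel Vázquez de Parga with a contribution to the transformation into regular languages. Using quotients as states is classical [3], linear grammars were built from derivatives before [10] (see [5]), and the induction that verifies $G_L$ is the usual one. Bounding the number of quotients by writing them as unions from a finite family is the idea found in [2, 4]. What this work contributes is the stopping argument that proves (1) for an unmodified grammar.
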